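# Near-Smallest Causal Explanations from Labels Alone When Margin Exceeds Synergy

Claude

*Autonomous unpublished manuscript*

## Abstract

A causal explanation of an image classification is a minimal set of pixels that keeps the label when the rest of the image is masked. Black-box tools find small sufficient sets in practice. As far as we know, no efficient tool has been proved to come close to the smallest size for non-monotone multi-class networks.

We give such a guarantee for an algorithm that observes only whether the label survives. The guarantee depends on *synergy*, the amount by which the joint effect of changing several superpixels can exceed the sum of their separate effects. Scale the class scores so that each of $m$ superpixels moves them by at most $1/m$, and call a mask *confident* if its margin exceeds its synergy by at least $\varepsilon$. Suppose that the unmasked image is confident and that $m\ge\mathrm{poly}(1/\varepsilon,\log C)$, where $C$ is the number of rival classes. Then $O(m/\varepsilon^2)$ queries find, with probability $0.9$, a sufficient mask that is larger than the smallest confident mask by at most an $\varepsilon$ fraction of the image.

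In the worst case, this number of queries is optimal up to a factor $\log(1/\varepsilon)$. The margin condition is sharp: just below it, the problem is NP-hard even with white-box access. Convolutional networks with average pooling, a linear head and a bounded receptive field need no synergy assumption. For sufficiently large images of margin $\varepsilon$, linearly many queries come within $\varepsilon$ of every pixel-level mask of margin $\varepsilon$.

## 1 Introduction

Image classifiers are often deployed behind an interface that returns a label and nothing else. A user who wants to know why an image received its label can hide part of the image and ask again. Chockler, Kelly, Kroening and Sun (2026) base a definition on this experiment: an explanation is a minimal set of pixels that reproduces the label when all other pixels are masked. Their tool, ReX, finds sufficient sets that often cover only a few percent of the image.

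They ask whether explanations can be approximated efficiently, how quality trades off against cost, and whether black-box methods can equal white-box ones. They prove that ReX makes linearly many calls to the model, but their evidence about the size of its output is experimental. Any theorem about size needs an assumption. If only the full image and one secret mask keep the label, then finding that mask takes exponentially many calls.

We study the following research questions.

- **RQ1** Under what condition can the smallest sufficient masks be approximated?
- **RQ2** Can this be done from labels alone, with linearly many queries?
- **RQ3** Does the guarantee cover convolutional networks, down to single pixels?
- **RQ4** How many queries are necessary?
- **RQ5** Would white-box access allow a weaker condition?

Our condition compares two numbers. The *margin* of a mask is the lead of the original class over its rivals, on a scale where each of $m$ superpixels contributes at most $1/m$. Its *synergy* measures how far joint effects can exceed sums of individual effects. A mask is confident if its margin exceeds its synergy by at least $\varepsilon$.

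If the unmasked image is confident and $m$ is large enough, then $O(m/\varepsilon^2)$ label queries come within area $\varepsilon$ of every confident mask (Theorem 4.2). The classifier need not be monotone, and its decision regions need not be convex. For convolutional networks with average pooling, a linear head and a bounded receptive field, a margin alone suffices on large images (Theorem 6.1).

Two lower bounds show that little can be improved in general. Even linear classifiers with about $\varepsilon^{-2}$ classes require $\Omega(m/(\varepsilon^2\log(1/\varepsilon)))$ label queries (Theorem 6.2). Among classifiers of synergy at most $\kappa\le 1/10$, approximating masks of margin just below $\kappa$ is NP-hard when the whole model is given (Theorem 6.3). On this class, label-only and white-box methods therefore have the same margin threshold.

The main step concerns heat maps. Draw random masks so that the label survives about half the time, and record how each superpixel affects the chance of survival. We prove that the resulting map separates the current distribution from *all* confident masks at once (Lemma 5.3). Accumulating such maps leads to a nearly optimal mask.

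Section 2 reviews related work and Section 3 recalls the causal definitions. Section 4 states the main theorem, and Section 5 presents and analyzes the algorithm. Section 6 examines the reach and the limits of the guarantee. The remaining proofs are in the appendices.

## 2 Related Work

Perturbation methods such as RISE (Petsiuk et al. 2018) and ReX rank pixels by querying masked images. A sufficient set is then obtained by inserting pixels in rank order, with no bound on its distance from the optimum. Among recent methods, PhaseWin (Gu et al. 2026) uses linearly many score evaluations and is compared with greedy search. MiSS (Xing and Lagniez 2026) certifies minimum cardinality when its MaxSAT-based search completes.

Formal explainability offers guarantees under other forms of access or structure. For monotone classifiers, subset-minimal explanations can be found with few queries (Marques-Silva et al. 2021; Gupta and Manoj 2022), although they can be far from smallest. For neural additive models, Bassan, Elboher et al. (2026) compute smallest explanations using a verifier. Refaeli et al. (2026) treat higher-order interactions under a stronger notion of sufficiency. These two works open the model, and they quantify over values of the hidden features. For local explanations in general, strong inapproximability results are known (Bassan, Huang and Katz 2026).

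The closest guarantees come from classifier evasion. Lowd and Meek (2005) obtain a factor-2 approximation from label queries for a single linear threshold function on Boolean features, with no margin assumption. Stevens and Lowd (2013) show that combinations of such functions can require exponentially many queries. Croce et al. (2022) analyze a sparse attack on one linear score, given access to its values. Under a margin assumption, our result handles many classes and nonlinear scores, with additive error $\varepsilon$.

When real-valued inputs may be queried, membership queries suffice to optimize over a convex region (Nelson et al. 2012; Lee et al. 2018). Nearly optimal lower bounds for continuous convex problems were obtained by Kerger (2026), Zhang et al. (2026) and Vempala (2026). Theorem 6.2 is a counterpart for masks, and its rate has the same form as that of Zhang et al.

From the continuous setting we borrow the idea of bisecting to the decision boundary and estimating a normal there (see also Chen et al. 2020). The continuous analyses rely on small perturbations and on convexity or smoothness, which are not available here. Our heat map is that of RISE, applied to labels, and our update is the exponential-weights rule (Freund and Schapire 1997). Synergy plays a role similar to the submodularity ratio of Das and Kempe (2011). Other tools are credited where they are used.

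## 3 Background on Causal Explanations

We use the causal model of Chockler et al. (2026), which builds on Chockler and Halpern (2024). Fix a classifier and an image. Each pixel has a binary variable that says whether it keeps its value or is replaced by a fixed masking value. An assignment $z$ to these variables is a *mask*. The output $O(z)$ is $1$ if the masked image has the original label, and $0$ otherwise.

A mask is *sufficient* if $O(z)=1$. It is an *explanation* if, in addition, no proper subset of its visible pixels is sufficient. Recognizing explanations is co-NP-complete (Chockler et al. 2026). Like ReX, our algorithm meets sufficiency exactly and approximates in size. A *label query* is one evaluation of $O$.

## 4 Theoretical Foundations

> **RQ1** Under what condition can the smallest sufficient masks be approximated?

Group the pixels into $m$ *cells* of equal size. Each cell takes one of $q\ge2$ masking patterns from a set $\Sigma$, so a mask is an element of $\Sigma^m$. The main case is $q=2$, where a cell is a pixel or superpixel that is either shown or hidden.

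Let $a(\sigma)\in[0,1]$ be the visible fraction of pattern $\sigma$. The *area* of a mask is $a(z)=\frac1m\sum_i a(z_i)$. We write $z[i\leftarrow\sigma]$ for $z$ with cell $i$ set to $\sigma$. The algorithm starts from a given mask $u$, normally the unmasked image.

Suppose there are $C$ rival classes. The *score* $g_c(z)$ is the logit of the original class minus that of rival $c$. Thus $O(z)=1$ if all scores are positive, and $O(z)=0$ if some score is negative. Ties may be resolved in any fixed way. We scale the scores so that

$$|g_c(z[i\leftarrow\sigma])-g_c(z)|\le 1/m\qquad\text{for all }c,z,i,\sigma. \tag{1}$$

Every classifier can be scaled in this way. The scale fixes the unit of margin: a margin of $\varepsilon$ ensures that the label survives any change to fewer than $\varepsilon m$ cells. The algorithm never sees the scores.

**Definition 4.1 (Margin, synergy and confidence).** The *margin* of a mask $T$ is $\min_c g_c(T)$. Its *synergy* is

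$$\kappa(T)=\max_{c,\,z}\Big[g_c(T)-g_c(z)-\sum_{i=1}^m\big(g_c(z[i\leftarrow T_i])-g_c(z)\big)\Big].$$

The mask is *$\varepsilon$-confident* if its margin is at least $\kappa(T)+\varepsilon$. Let $\mathrm{OPT}_\varepsilon$ be the least area of an $\varepsilon$-confident mask.

Synergy compares the intervention that sets all cells to their values in $T$ with the $m$ interventions that set one cell each. Taking $z=T$ shows that $\kappa(T)\ge0$, so confident masks are sufficient.

A classifier is *additive* if every score is a sum of functions of single cells. Its synergy is zero. Examples are multi-class linear models, and networks that encode each patch separately, average the results and apply a linear head.

Throughout, $K$ denotes a sufficiently large absolute constant, and $0<\varepsilon\le1$.

**Theorem 4.2.** *Suppose that (1) holds, that $u$ is $\varepsilon$-confident, and that*

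$$m\ge Kq^2\varepsilon^{-8}\ln^2(Cq/\varepsilon). \tag{2}$$

*Then Algorithm 1 makes $O(mq\ln q/\varepsilon^2)$ label queries, runs in polynomial time and returns a sufficient mask. With probability at least $0.9$, the area of this mask is at most $\mathrm{OPT}_\varepsilon+\varepsilon$.*

## 5 The Algorithm

> **RQ2** Can this be done from labels alone, with linearly many queries?

The algorithm maintains a product distribution $p=(p_1,\dots,p_m)$ on masks. If masks drawn from $p$ are often sufficient, it shrinks them. Otherwise it computes a heat map and uses the map to repair $p$.

We identify a mask with the distribution concentrated on it. Linear combinations of product distributions are taken cell by cell. For arrays indexed by cells and patterns, let $\langle v,p\rangle=\sum_{i,\sigma}v_i(\sigma)p_i(\sigma)$. Let $a(p)$ be the expected area, and define

$$F(p)=\Pr_{z\sim p}[O(z)=1],\qquad R_i(\sigma)=\Pr_{z\sim p}[O(z)=1\mid z_i=\sigma]-F(p).$$

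We call $R$ the *heat map* of $p$. We call $p$ *balanced* if $1/4\le F(p)\le3/4$. Finally, set $\delta=\varepsilon/8$ and write $\tilde p=(1-\delta)p+\delta U$, where $U$ is uniform on $\Sigma$ in every cell.

### 5.1 What a Heat Map Reveals

ReX rests on the empirical observation that important pixels lie in important superpixels. Lemma 5.3 plays the corresponding role here.

We begin with a known isoperimetric inequality (Bobkov and Götze 1999). Appendix A includes a proof.

**Lemma 5.1.** *Let $A\subseteq\Sigma^m$ have probability $\alpha$ under a product distribution. Let $\partial A$ consist of the masks in $A$ that can be moved out of $A$ by changing one cell. Then $\Pr[\partial A]\ge\alpha(1-\alpha)/(2\sqrt m)$.*

Let $\operatorname{dist}(z)$ be the least number of cells that must be changed to make $z$ sufficient. The next lemma holds for every Boolean function $O$. It says that if a small step in some direction repairs nearly sufficient masks, then the heat map detects that direction.

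**Lemma 5.2.** *Let $p$ be balanced, with heat map $R$. For $s\ge1$, put*

$$\eta=\frac{10^{-4}\varepsilon^2}{s\sqrt m},\qquad \nu=\eta m,\qquad w=\lfloor\varepsilon\nu/8\rfloor,$$

*and assume $w\ge1$. Let $p'=p+\eta d$ be a product distribution, where each $d_i$ is supported within the support of $p_i$ and satisfies $\sum_\sigma d_i(\sigma)^2/p_i(\sigma)\le8s/\varepsilon$. Suppose that $z\sim p$ and $z'\sim p'$ can be coupled so that*

$$\Pr[\operatorname{dist}(z)\le w\text{ and }O(z')=0]\le10^{-8}\varepsilon^3/s. \tag{3}$$

*Then $\langle R,d\rangle\ge\varepsilon\sqrt m/500$.*

*Proof.* We first show that

$$\Pr[1\le\operatorname{dist}(z)\le w]\ge w/(20\sqrt m). \tag{4}$$

The right side is less than $1/8$, so we may assume that the left side is too. Then for $1\le j\le w$, the set $A_j=\{\operatorname{dist}\ge j\}$ has probability between $1/8$ and $3/4$. Since $\partial A_j\subseteq\{\operatorname{dist}=j\}$, Lemma 5.1 gives $\Pr[\operatorname{dist}=j]\ge1/(20\sqrt m)$. Summing over $j$ proves (4).

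Put $\Lambda=\varepsilon\eta\sqrt m=10^{-4}\varepsilon^3/s$. Since $w\ge\varepsilon\nu/16$, inequalities (3) and (4) give

$$F(p')-F(p)\ge\Lambda/320-10^{-4}\Lambda. \tag{5}$$

Next we compare this increase with its linear term. Under $p$, the variables $Y_i=d_i(z_i)/p_i(z_i)$ are independent and have mean zero. Moreover,

$$F(p')=\mathbb E\Big[O\prod_i(1+\eta Y_i)\Big],\qquad \mathbb E\Big[O\sum_iY_i\Big]=\langle R,d\rangle.$$

Let $x=\eta^2\sum_i\mathbb EY_i^2$. By assumption, $x\le8\cdot10^{-4}\Lambda\le1$. The terms in the expansion of the product are orthogonal. Hence the sum of the terms of degree at least two has second moment at most $e^x-1-x\le x^2$. By Cauchy–Schwarz,

$$|F(p')-F(p)-\eta\langle R,d\rangle|\le x.$$

Together with (5), this gives $\eta\langle R,d\rangle\ge(1/320-9\cdot10^{-4})\Lambda\ge\Lambda/500$. ∎

**Lemma 5.3 (Separation).** *Assume (1) and (2). Let $p$ be balanced, with heat map $R$ and with $p_i(\sigma)\ge\delta/q$ for all $i,\sigma$. Then every $\varepsilon$-confident mask $T$ satisfies*

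$$\langle R,\tilde T-p\rangle\ge\varepsilon\sqrt m/500.$$

*Proof.* We apply Lemma 5.2 with $s=q$ and $d=\tilde T-p$. We have

$$\sum_\sigma \frac{d_i(\sigma)^2}{p_i(\sigma)}=\sum_\sigma\frac{\tilde T_i(\sigma)^2}{p_i(\sigma)}-1\le \frac q\delta=\frac{8q}\varepsilon,$$

and (2) gives $w\ge1$. It remains to construct the coupling.

Start at $z\sim p$ and take $M$ steps, where $M$ is an independent Poisson variable of mean $-m\ln(1-\eta)\in[\nu,2\nu]$. Each step picks a uniformly random cell $i$ and redraws it from $\tilde T_i$. The cells are hit independently, each with probability $\eta$, so the final mask $z'$ has distribution $p+\eta d$. By Chernoff bounds, $\nu/2\le M\le4\nu$ except with probability $2e^{-\nu/8}$.

Fix such an $M$, a starting mask with $\operatorname{dist}(z)\le w$, and a rival $c$. Let $X_j$ be $m$ times the score $g_c$ after $j$ steps. By (1), we have $X_0\ge-w$ and $|X_{j+1}-X_j|\le1$. If $X_0>4\nu$, then $X_M>0$.

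Otherwise $X_j\le8\nu\le\varepsilon m/4$ at every step. Every mask $y$ on the walk then satisfies

$$\sum_i\big(g_c(y[i\leftarrow T_i])-g_c(y)\big)\ge g_c(T)-\kappa(T)-g_c(y)\ge3\varepsilon/4.$$

So the conditional mean of each increment is at least $(1-\delta)3\varepsilon/4-\delta\ge\varepsilon/2$. By the Azuma–Hoeffding inequality, except with probability $e^{-\varepsilon^2M/32}$,

$$X_M>X_0+\varepsilon M/4\ge-w+\varepsilon\nu/8\ge0.$$

A union bound over the rivals bounds the left side of (3) by $(C+2)e^{-\varepsilon^2\nu/64}$. Since $\varepsilon^2\nu=10^{-4}\varepsilon^4\sqrt m/q$, condition (2) implies (3). ∎

The walk has length of order $\sqrt m$. This is long enough for all scores near zero to rise together, and short enough for the change in distribution to be nearly linear.

### 5.2 Shrinking and Repairing

For $\lambda\in[0,1]$, let $p^\lambda=(1-\lambda)\tilde p+\lambda\tilde u$. Set

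$$k=\lceil\sqrt m\rceil,\qquad \rho=\frac{\varepsilon}{4000q},\qquad N=\Big\lceil\frac{2\cdot10^4\sqrt m\,\ln q}{\rho\varepsilon}\Big\rceil.$$

An *estimate* of $F$ is an average of $O(\log m)$ fresh label queries. We call it *correct* if its error is at most $1/16$. The sample size is chosen so that this fails with probability at most $m^{-3}$.

From independent masks $z^1,\dots,z^k\sim p^\lambda$, we form the empirical heat map

$$\hat R_i(\sigma)=\frac1k\sum_{j=1}^kO(z^j)\Big(\frac{\mathbf 1[z^j_i=\sigma]}{p^\lambda_i(\sigma)}-1\Big). \tag{6}$$

**Algorithm 1**

**Input:** label queries to $O$, the mask $u$, and $\varepsilon$.
**Output:** a sufficient mask.

1. Set $\theta_i(\sigma)\leftarrow0$ for all $i,\sigma$.
2. Repeat Steps 3–6 for $N$ rounds.
3. Let $p_i(\sigma)$ be proportional to $e^{\theta_i(\sigma)}$, and estimate $F(p^0)$.
4. *Shrink.* If the estimate is at least $3/8$, query $k$ fresh masks from $p^0$ and set $v_i(\sigma)\leftarrow-a(\sigma)/\sqrt m$.
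5. *Repair.* Otherwise, bisect $[0,1]$ to find $\lambda$ whose estimate of $F(p^\lambda)$ lies in $[3/8,5/8]$. Query $k$ fresh masks from $p^\lambda$ and set $v\leftarrow(1-\lambda)\hat R$.
6. Set $\theta\leftarrow\theta+\rho v$.
7. Return a mask of least area among $u$ and all queried masks with $O=1$.

In the bisection, a midpoint with estimate below $3/8$ becomes the left endpoint, and one with estimate above $5/8$ becomes the right endpoint. If no $\lambda$ is found in $\lceil\log_2(8m)\rceil$ steps, the round uses $v=0$.

### 5.3 Correctness and Complexity

*Proof of Theorem 4.2.* The output is always sufficient. The number of queries is $N(k+O(\log^2m))=O(mq\ln q/\varepsilon^2)$, and each query requires $O(mq)$ arithmetic operations. It remains to bound the area. Let $T$ be an $\varepsilon$-confident mask of least area.

*The bisection succeeds when its estimates are correct.* A mask drawn from $\tilde u$ differs from $u$ in at most $\delta m$ cells on average. Since $u$ has margin at least $\varepsilon$, Markov's inequality gives $F(p^1)\ge7/8$. In a repair round, $F(p^0)<7/16$.

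The bisection therefore keeps $F<7/16$ at its left endpoint and $F>9/16$ at its right endpoint. Since $|F(p^\lambda)-F(p^{\lambda'})|\le m|\lambda-\lambda'|$, the interval stays longer than $1/(8m)$. Hence the bisection stops in time, at a balanced $p^\lambda$.

Call a round *final* if one of its estimates is incorrect, or if it is a shrink round with $a(p)<a(T)+\varepsilon/2$. We claim that every other round satisfies $\rho|v_i(\sigma)|\le1$ and

$$\mathbb E\langle v,T-p\rangle\ge\frac{\varepsilon\sqrt m}{500},\qquad \mathbb E\sum_{i,\sigma}p_i(\sigma)v_i(\sigma)^2\le4q\sqrt m. \tag{7}$$

The expectations are over the $k$ fresh masks, conditional on everything before them.

*Shrink rounds.* Here $\langle v,T-p\rangle=\sqrt m\,(a(p)-a(T))\ge\varepsilon\sqrt m/2$. The other two bounds follow from $|v_i(\sigma)|\le1/\sqrt m$.

*Repair rounds.* Let $R$ be the heat map of $p^\lambda$, so that $\mathbb E\hat R=R$. We have the identity

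$$(1-\delta)(1-\lambda)(T-p)=(1-\lambda)(\tilde T-p^\lambda)+\lambda(\tilde u-p^\lambda). \tag{8}$$

Applying Lemma 5.3 at $p^\lambda$ to both $T$ and $u$ gives the first inequality in (7).

For the second, the functions $R_i(z_i)$ are projections of $O-F(p^\lambda)$ onto mutually orthogonal subspaces. Hence $\sum_{i,\sigma} p_i^\lambda(\sigma)R_i(\sigma)^2\le\operatorname{Var}O\le1/4$. Also, $\operatorname{Var}\hat R_i(\sigma)\le1/(kp^\lambda_i(\sigma))$. It follows that

$$\mathbb E\sum_{i,\sigma}p^\lambda_i(\sigma)\hat R_i(\sigma)^2\le\frac14+\frac{mq}k\le2q\sqrt m. \tag{9}$$

Since $(1-\lambda)^2p_i(\sigma)\le2p^\lambda_i(\sigma)$, this proves (7). Finally, $|v_i(\sigma)|\le q/\delta\le1/\rho$.

*A final round occurs.* Consider the potential $\Phi=\sum_i\ln(1/p_i(T_i))$. It is nonnegative and starts at $m\ln q$. The inequalities $e^y\le1+y+y^2$ for $|y|\le1$ and $\ln(1+y)\le y$ show that an update changes $\Phi$ by at most

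$$-\rho\langle v,T-p\rangle+\rho^2\sum_{i,\sigma}p_i(\sigma)v_i(\sigma)^2.$$

By (7), each round before the first final round lowers $\Phi$ by at least $\rho\varepsilon\sqrt m/1000$ in conditional expectation. The expected number of these rounds is thus at most $1000\sqrt m\ln q/(\rho\varepsilon)\le N/20$. So a final round occurs with probability at least $19/20$.

*A final round yields a small mask.* Condition (2) gives $N\le m^2$. The probability that any estimate is incorrect is therefore $O((\log m)/m)$.

In a final round with correct estimates, $F(p^0)\ge5/16$ and $a(p^0)\le a(T)+5\varepsilon/8$. By Hoeffding's inequality, a mask from $p^0$ has area above $a(T)+\varepsilon$ with probability at most $e^{-\varepsilon^2m/8}\le1/16$. Each of the $k$ fresh masks is thus sufficient and small enough with probability at least $1/4$.

The total failure probability is at most $1/20+O((\log m)/m)+(3/4)^k\le1/10$. ∎

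This answers **RQ1** and **RQ2**.

## 6 Evaluation of the Guarantee

### 6.1 Convolutional Networks

> **RQ3** Does the guarantee cover convolutional networks, down to single pixels?

Consider a square image with $n$ pixels. Associate with each pixel $y$ a *window*, obtained by translating a fixed $r\times r$ square by $y$ and clipping it to the image. A classifier is *$r$-local* if its scores can be scaled to have the form

$$g_c(z)=b_c+\frac1n\sum_yh_{c,y}(z), \tag{10}$$

where $h_{c,y}$ takes values in $[0,1]$ and depends only on the mask inside the window of $y$. In this subsection, margins are measured on the scale of (10).

A convolutional network with global average pooling and a linear head has this form, with $r$ at most its receptive field plus its total stride. Its depth, width, weights and activations are unrestricted.

We divide the image into $L\times L$ tiles, and assume that $L$ divides the side of the image.

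**Theorem 6.1.** *Let the classifier be $r$-local, and let the unmasked image have margin at least $\varepsilon$. In each case below, an algorithm returns a sufficient mask. With probability at least $0.9$, its area is at most $a(T)+\varepsilon$ for every mask $T$ of the stated kind whose margin is at least $\varepsilon$.*

*(a) Unions of tiles. If $L\ge20r/\varepsilon$ and $n/L^2\ge K\varepsilon^{-8}\ln^2(2C/\varepsilon)$, then $O(n/(L\varepsilon)^2)$ label queries suffice.*

*(b) Arbitrary sets of pixels. If $L=\lceil8r/\varepsilon\rceil$ and $n\ge2^{Kr^2}\varepsilon^{-K}\ln^2(2C)$, then $n\,2^{O(r^2)}\varepsilon^{-9}$ label queries suffice.*

*For fixed $r$ and $\varepsilon$, the running time is polynomial in $n$.*

*Proof of (a).* Use the $m=n/L^2$ tiles as cells, with $q=2$. A tile meets at most $4L^2$ windows, so the scores $g_c/4$ satisfy (1).

A window inside one tile contributes nothing to synergy. At most $2rn/L$ windows meet more than one tile. Each of them meets at most four tiles, and so contributes at most $5/n$. Thus the synergy of the scores $g_c$ is at most $10r/L\le\varepsilon/2$.

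Every mask of margin at least $\varepsilon$ is therefore $(\varepsilon/8)$-confident for the scores $g_c/4$. Apply Theorem 4.2. ∎

Part (b) is proved in Appendix A. It searches over exponentially many patterns per tile, but estimates the heat map only on a small spanning set of patterns. This keeps the number of queries polynomial in $1/\varepsilon$.

### 6.2 Quality Versus Cost

> **RQ4** How many queries are necessary?

**Theorem 6.2.** *Let $q=2$, $\varepsilon\le1/600$, $C=\lceil\varepsilon^{-2}\rceil$ and $m\ge K\varepsilon^{-2}\ln(1/\varepsilon)$. Consider additive classifiers that satisfy (1) and for which the unmasked image is $\varepsilon$-confident. Suppose that on each of them an algorithm makes at most $Q$ label queries and returns, with probability at least $0.9$, a sufficient mask of area at most $\mathrm{OPT}_\varepsilon+0.1$. Then*

$$Q=\Omega\Big(\frac m{\varepsilon^2\log(1/\varepsilon)}\Big).$$

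The proof is in Appendix B. For $q=2$, the worst-case cost in Theorem 4.2 is thus optimal up to a factor $\log(1/\varepsilon)$.

### 6.3 Black-Box Versus White-Box

> **RQ5** Would white-box access allow a weaker condition?

**Theorem 6.3.** *Fix rationals $0<\varepsilon<\kappa\le1/10$, and let $q=2$ and $C=1$. Consider classifiers that satisfy (1) and the following promises: every mask has synergy at most $\kappa$; the unmasked image has margin at least $\kappa+\varepsilon$; and some mask of area $1/2$ has margin at least $\kappa-\varepsilon$. Finding a sufficient mask of area less than $1/2+\varepsilon$*

*(a) requires $\Omega(e^{\varepsilon^2m/2})$ queries on masks for success probability $0.9$ and large even $m$, even if each query returns the exact score; and*

*(b) is NP-hard when the classifier is given as a circuit.*

The proof is in Appendix B. If the promised mask instead has margin $\kappa+\varepsilon$, then Theorem 4.2 achieves any fixed additive error with $O(m)$ label queries. Unless P = NP, access to the model does not lower the margin at which a deterministic polynomial-time approximation scheme exists for this class.

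### 6.4 Discussion

The guarantee is relative to masks with a margin. A mask that barely keeps the label may be much smaller than our output, and the output need not be subset-minimal. Theorem 6.3 shows that a restriction of this kind is unavoidable.

The results are asymptotic. With our constants, condition (2) is not met by images of standard benchmark size. We have not run the algorithm or measured the synergy of trained networks.

Theorem 6.1 does not cover vision transformers or nonlinear heads. There is a real obstacle here: the hard score in Theorem 6.3(a) is an affine function plus a single ReLU of a weighted average of the mask.

## 7 Conclusions and Future Work

When the image has many cells and its margin exceeds its synergy, labels alone suffice to approximate the smallest confident mask. The cost is nearly optimal in the worst case, and the margin threshold is the same as for white-box methods. For convolutional networks with average pooling, a linear head and a bounded receptive field, locality replaces the synergy assumption.

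The main open question is how far condition (2) can be weakened. It would also be useful to measure how often trained networks satisfy the coupling inequality (3), which concerns only typical masks and may hold when worst-case synergy is large.

## Appendix A: Remaining Proofs of the Upper Bounds

### A.1 Proof of Lemma 5.1

We follow the tensorization argument of Bobkov and Götze. Let $J(y)=y(1-y)/2$. For a random variable $\xi\in[0,1]$ with an independent copy $\xi'$, put $H=(\mathbb E_{\xi'}(\xi-\xi')_+^2)^{1/2}$. Then $\mathbb EH^2=\operatorname{Var}\xi$. Since $J\le1/8$ and $H\le1$, we have $\sqrt{J(\xi)^2+H^2}\ge J(\xi)+H^2/2$. Therefore

$$\mathbb E\sqrt{J(\xi)^2+H^2}\ge\mathbb EJ(\xi)+\tfrac12\operatorname{Var}\xi=J(\mathbb E\xi). \tag{11}$$

Let $f_j=\Pr[A\mid z_1,\dots,z_j]$. With $z_j'$ an independent copy of $z_j$, let

$$G_j(z)=\Big(\mathbb E_{z_j'}\big(\mathbf 1_A(z)-\mathbf 1_A(z[j\leftarrow z_j'])\big)_+^2\Big)^{1/2}.$$

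We show by downward induction that

$$J(f_j)\le\mathbb E\Big[\big(\textstyle\sum_{l>j}G_l^2\big)^{1/2}\,\Big|\,z_1,\dots,z_j\Big].$$

For $j=m$, both sides vanish. For the step from $j$ to $j-1$, fix $z_1,\dots,z_{j-1}$ and apply (11) to $\xi=f_j$. By convexity, $H\le\mathbb E[G_j\mid z_1,\dots,z_j]$. The induction hypothesis and the convexity of the Euclidean norm then give the claim for $j-1$.

Each $G_l$ is at most $1$ and vanishes outside $\partial A$. The case $j=0$ thus gives $J(\alpha)\le\sqrt m\Pr[\partial A]$. ∎

### A.2 Proof of Theorem 6.1(b)

*Separating the tiles.* Permanently mask the last $r$ rows and the last $r$ columns of each tile, in the spirit of Hochbaum and Maass (1985). This affects at most $4rn/L\le\varepsilon n/2$ windows. Put $\gamma=\varepsilon/2$. After the change, the unmasked image and the best mask $T$ become masks of margin at least $\gamma$, and their areas do not increase. We call them $u$ and $T$ again.

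Use the $m=n/L^2$ tiles as cells. Let $\Sigma$ contain all patterns on the remaining, free part of a tile. Each window meets at most one free part, and each free part meets at most $L^2$ windows. The scores are therefore additive and satisfy (1).

*Choosing probes.* The contribution of a tile to a score lies in a known linear space $V$ of functions on $\Sigma$, namely the span of the functions that depend on one window. This space contains the constants and has dimension $D\le L^22^{r^2}$.

We use a barycentric spanner (Awerbuch and Kleinberg 2008). Fix a basis of $V$, and choose *probes* $\sigma_1,\dots,\sigma_D\in\Sigma$ that maximize the absolute determinant of the evaluation matrix. By Cramer's rule, there are coefficients $|\alpha_j(\sigma)|\le1$ such that

$$f(\sigma)=\sum_j\alpha_j(\sigma)f(\sigma_j)\qquad\text{for all }f\in V,\ \sigma\in\Sigma. \tag{12}$$

In particular, $\sum_j\alpha_j(\sigma)=1$.

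Run Algorithm 1 with $\gamma$ in place of $\varepsilon$, and with three changes.

- The distribution $U$ is uniform on the probes.
- Formula (6) is evaluated only at the probes. Repair rounds use $v_i(\sigma)=(1-\lambda)\sum_j\alpha_j(\sigma)\hat R_i(\sigma_j)$.
- The step size is $\rho=\gamma^2/(16000D^3)$. The formula for $N$ is unchanged, with $q=|\Sigma|$.

The hypothesis on $n$ ensures that $\sqrt m$ exceeds a large constant times $D^3\gamma^{-4}\ln(CD/\gamma)$.

*Separation.* Let $P=p^\lambda$ be balanced, with heat map $R$. Define $R_i^*(\sigma)=\sum_j\alpha_j(\sigma)R_i(\sigma_j)$. We claim that for $t\in\{\tilde T,\tilde u\}$,

$$\langle R^*,t-P\rangle\ge\gamma\sqrt m/500. \tag{13}$$

Let $d_i$ be supported on the probes, with $d_i(\sigma_j)=\sum_\sigma(t_i(\sigma)-P_i(\sigma))\alpha_j(\sigma)$. Its entries sum to zero and have absolute value at most $2$. Moreover, $\langle R,d\rangle=\langle R^*,t-P\rangle$.

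We apply Lemma 5.2 with $s=4D^2$. Each probe has probability at least $\delta/D\ge2\eta$. So $P'=P+\eta d$ is a product distribution, and $\sum_\sigma d_i(\sigma)^2/P_i(\sigma)\le4D^2/\delta=8s/\gamma$. Couple $z\sim P$ and $z'\sim P'$ independently in each cell, so that $\Pr[z_i\ne z_i']\le\eta D$.

Fix a rival $c$, and let $G(\cdot)$ denote the mean of $g_c$ under a product distribution. Additivity and (12) give

$$G(P')=(1-\eta)G(P)+\eta G(t),\qquad G(t)\ge\gamma-\delta\ge3\gamma/4.$$

If $G(P)\ge\gamma/4$, then $G(P')\ge\gamma/4$. Hoeffding's inequality then gives $\Pr[g_c(z')\le0]\le e^{-\gamma^2m/8}$.

Otherwise, $m(g_c(z')-g_c(z))$ is a sum of independent terms in $[-1,1]$, with mean at least $\gamma\nu/2$ and variance at most $D\nu$. By Bernstein's inequality, it exceeds $\gamma\nu/4\ge w$ except with probability $e^{-\gamma^2\nu/(64D)}$. When it does, $\operatorname{dist}(z)\le w$ implies $g_c(z')>0$.

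The left side of (3) is thus at most $Ce^{-\gamma^2\nu/(64D)}$. Our lower bound on $m$ gives both (3) and $w\ge1$, which proves (13).

*Convergence.* Equations (8) and (13) give the first inequality in (7). In a repair round, $|v_i(\sigma)|\le D^2/\delta\le1/\rho$. By Cauchy–Schwarz,

$$v_i(\sigma)^2\le\frac{D^2}\delta\sum_jP_i(\sigma_j)\hat R_i(\sigma_j)^2.$$

The calculation in (9), restricted to the probes, bounds the second expectation in (7) by $16D^3\sqrt m/\gamma$. With the new step size, each non-final round again lowers $\Phi$ by at least $\rho\gamma\sqrt m/1000$ in expectation.

Since $\ln q\le L^2$, we have $N=O(L^2D^3\sqrt m/\gamma^3)$, which is at most $m^2$. The rest of the proof of Theorem 4.2 is unchanged. The number of queries is

$$O(N\sqrt m)=O(nD^3/\varepsilon^3)=n\,2^{O(r^2)}\varepsilon^{-9}.$$

The set $\Sigma$ and the probes depend only on $r$ and $\varepsilon$, which gives the running time. ∎

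## Appendix B: Proofs of the Lower Bounds

### B.1 Proof of Theorem 6.2

We use the following case of Theorem 1.1 of Braverman et al. (2016). The factor $\beta^2$ is the contraction coefficient of the binary symmetric channel (Ahlswede and Gács 1976).

**Fact.** *Let $W$ be a uniform sign, and let $0<\beta\le1/2$. Several players each hold a sign $X_c$. Given $W$, these signs are independent with mean $\beta W$. For every blackboard protocol with private coins and transcript $\Pi$,*

$$d_{\mathrm{TV}}(\Pi|_{W=1},\Pi|_{W=-1})^2\le O(\beta^2)\,I(X;\Pi\mid W),$$

*where the constant is absolute.*

*The classifier.* Set $\beta=300\varepsilon$, and draw $t\in\{\pm1\}^m$ uniformly. Given $t$, draw independent signs $B_{ci}$ with mean $\beta t_i$. For a mask whose set of hidden cells is $Y$, define

$$g_c=2\varepsilon-\frac1{2m}\sum_{i\in Y}(B_{ci}+\beta).$$

Let $O=1$ exactly when all scores are nonnegative. This classifier is additive and satisfies (1), and the unmasked image has margin $2\varepsilon$.

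Let $T$ show exactly the cells with $t_i=1$. By Hoeffding's inequality, $T$ has margin at least $\varepsilon$ and area at most $0.55$, except with probability $Ce^{-2\varepsilon^2m}+e^{-m/200}$.

Let $\bar B_i$ be the average of column $i$, and let $Z=\frac1m\sum_i|\bar B_i-\beta t_i|$. Then $\mathbb EZ\le C^{-1/2}\le\varepsilon$ and $\operatorname{Var}Z\le\varepsilon^2/m$. So $Z\le2\varepsilon$ except with probability $1/m$.

*A good output correlates with $t$.* With probability at least $0.88$, all these events hold and the algorithm succeeds. Its output then hides a set $Y$ of at least $0.35m$ cells. Averaging the inequalities $g_c\ge0$ over $c$ gives

$$\frac\beta m\,|\{i\in Y:t_i=1\}|\le2\varepsilon+Z/2\le3\varepsilon.$$

Thus at most $0.01m$ cells of $Y$ have $t_i=1$, and $-\sum_{i\in Y}t_i\ge0.33m$. This quantity is always at least $-m$, so its expectation is at least $m/6$. Fix the algorithm's coins so that this remains true.

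*Correlation requires many queries.* Give row $c$ of $B$ to player $c$. To answer a query, the players announce in order whether their scores are nonnegative, stopping at the first negative score. The full transcript $\Pi$ determines $Y$ and has entropy at most $Q\log(C+1)$.

Let $\Delta_i=d_{\mathrm{TV}}(\Pi|_{t_i=1},\Pi|_{t_i=-1})$. Since $\mathbb E[-t_i\mathbf 1(i\in Y)]\le\Delta_i/2$, we have $\sum_i\Delta_i\ge m/3$. Hence $\sum_i\Delta_i^2\ge m/9$.

We finish with the direct-sum argument of Garg et al. (2014). Once all signs $t_j$ with $j\ne i$ are fixed, the entries outside column $i$ act as private coins. Applying the Fact and averaging over these signs gives $\Delta_i^2\le O(\beta^2)\,I(B_{\cdot i};\Pi\mid t)$. The columns are independent given $t$, so

$$\frac m9\le O(\beta^2)\sum_iI(B_{\cdot i};\Pi\mid t)\le O(\beta^2)\,I(B;\Pi\mid t)\le O(\varepsilon^2)\,Q\log(C+1).\qquad∎$$

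### B.2 Proof of Theorem 6.3

*The classifier.* Write masks as $z\in\{0,1\}^m$. Let $\mathcal T$ be a possibly empty family of vectors in $\{\pm1\}^m$. Assume that each has coordinate sum zero, and that any two differ in at most $m/2$ positions. Put $\ell_t(z)=\frac1m\sum_it_iz_i\in[-\frac12,\frac12]$ and $b=\kappa/(\frac12+\varepsilon)\le\frac15$. Define

$$g(z)=\tfrac12\big(a(z)-\tfrac12-\varepsilon\big)+b\,\max\big(\{0\}\cup\{\ell_t(z)-\varepsilon:t\in\mathcal T\}\big).$$

This score satisfies (1), and the unmasked image has margin $1/4-\varepsilon/2\ge\kappa+\varepsilon$.

The score is a maximum of affine functions. If $f$ is one that attains the maximum at $z$, then for every mask $T$,

$$\sum_i\big(g(z[i\leftarrow T_i])-g(z)\big)\ge f(T)-f(z).$$

So the synergy is at most the largest difference between two of these affine functions on a mask. We have $|\ell_t-\varepsilon|\le\frac12+\varepsilon$. We also have $|\ell_t-\ell_{t'}|\le\frac12$, because $t-t'$ has at most $m/4$ entries of each sign. Hence every mask has synergy at most $\kappa$.

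For $t\in\mathcal T$, the mask that shows the cells with $t_i=1$ has area $1/2$. Its margin is at least $\kappa-2b\varepsilon-\varepsilon/2\ge\kappa-\varepsilon$. In the other direction, every sufficient mask of area less than $1/2+\varepsilon$ has $\ell_t(z)>\varepsilon$ for some $t\in\mathcal T$.

*Part (a).* Let $\mathcal T$ consist of one uniformly random vector $t$ with sum zero. For fixed $z$, Hoeffding's inequality for sampling without replacement gives $\Pr[\ell_t(z)>\varepsilon]\le e^{-\varepsilon^2m/2}$.

Fix the algorithm's coins, and consider its $Q$ queries and its output when $\mathcal T$ is empty. Unless one of these masks has $\ell_t>\varepsilon$, the algorithm behaves identically on $\{t\}$ and fails. Its success probability is therefore at most $(Q+1)e^{-\varepsilon^2m/2}$.

*Part (b).* We use list decoding to turn the hidden vector into a hard instance, following Dobzinski and Vondrák (2012). Concatenating a Reed–Solomon code with the Hadamard code gives a polynomial-time map $E:\{0,1\}^l\to\{\pm1\}^{m/2}$ with $m=\mathrm{poly}(l,1/\varepsilon)$. Given any word, one can list in polynomial time all messages whose codewords agree with it in at least a $1/2+\varepsilon$ fraction of positions (Sudan et al. 2001). Two Hadamard codewords are equal or differ in exactly half their positions. Hence any two codewords of $E$ differ in at most half their positions.

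Given a formula $\varphi$ on $l$ variables, let

$$\mathcal T=\{(E(y),-E(y)):y\text{ satisfies }\varphi\}.$$

This family meets the assumptions above.

Split the sign vector $2z-\mathbf 1$ into halves $(s_1,s_2)$. If $\ell_t(z)>\varepsilon$ for $t=(E(y),-E(y))$, then $E(y)$ agrees with $s_1$ or with $-s_2$ in more than a $1/2+\varepsilon$ fraction of positions. We can therefore compute $g(z)$ by list decoding both words and testing each listed message against $\varphi$. A circuit for $g$ can thus be constructed in polynomial time.

If $\varphi$ is satisfiable, the classifier meets all the promises of the theorem. If it is not, every sufficient mask has area at least $1/2+\varepsilon$. Running a polynomial-time algorithm for the search problem and checking its output would decide satisfiability. ∎
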